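# Unlabeled Data Can Make Overfitting Benign: Optimal Interpolation with an Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the excess risk that a linear regression algorithm must pay to fit $n$ labels exactly, when it does not know the eigenvectors of the covariance matrix but also has $N$ unlabeled examples. For Gaussian data with an arbitrary spectrum, we prove a lower bound that applies to every interpolating algorithm. We also give an algorithm that converts any predictor into a linear interpolator. Whenever the cost of fitting the noise is small, its price matches the lower bound up to constant factors in the risk and in $N$. Without unlabeled data, no interpolator improves on the minimum $\ell_2$-norm interpolant. Each unlabeled example in effect deletes one leading eigenvalue from the known conditions for benign overfitting. Taking $N\gg n$ makes the noise harmless for every spectrum, and is necessary when the eigenvalues decay polynomially. In a spiked model, four unlabeled examples lower the best excess risk of an interpolator from a constant to $O(1/n)$.

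## 1 Introduction

Models that fit noisy labels perfectly can still predict well [ZBH+17]. In linear regression, this benign overfitting is well understood for one estimator, the minimum $\ell_2$-norm interpolant. Its variance is small when the covariance matrix $\Sigma$ has few large eigenvalues and a long, flat tail [BLLT20], and its bias resembles that of ridge regression with a penalty set by this tail [TB23]. These conditions are restrictive. They fail, for instance, when the $i$th eigenvalue is $i^{-\alpha}$ with $\alpha>1$.

An interpolator that knows the distribution can do far better. With $n$ examples in $d$ dimensions and noise variance $\sigma^2$, the ideal interpolator of Muthukumar et al. [MVSS20] has excess risk of order $\sigma^2 n/d$, whatever the spectrum. Amari et al. [ABG+21] showed that preconditioning by $\Sigma^{-1}$ minimizes the variance, and estimated this preconditioner from an unlabeled sample of size proportional to $d$. Oravkin and Rebeschini [OR21] found the optimal interpolator among those that are linear in the labels. It too depends on $\Sigma$, and they raised the question of how well it can be matched by an interpolator computed from data. To our knowledge, it has remained open how small the risk of an interpolator can be when $\Sigma$ is unknown and $d$ is too large for it to be estimated.

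In this paper, we answer this question for Gaussian data. The learner has $n$ labeled and $N\ge0$ unlabeled examples, with $n+N<d$.

Our first main result is a lower bound for every interpolating algorithm that does not know the eigenvectors of $\Sigma$. It is the sum of a bias term and a variance term, both explicit in the eigenvalues and the target. For $N=0$ they take the form of the bounds in [BLLT20, TB23]. The failures identified in those papers therefore cannot be repaired by choosing another interpolator.

Our second main result is a matching upper bound. Given the predictions of any pilot estimator, our algorithm solves one constrained least squares problem and returns an interpolator. Its excess risk is at most a constant times the error of the pilot plus the same two terms. The algorithm is told nothing about $\Sigma$, $\sigma$ or the target. The variance terms in the two theorems agree up to a factor of about $1+\epsilon$ in $N$, and the bias terms agree up to a constant factor in $N$. We illustrate the bounds with polynomially decaying spectra and with a spiked model.

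The analysis has two steps. Chatterji and Long [CL23] observed that projecting any interpolator onto the span of the training inputs gives the minimum $\ell_2$-norm interpolant. A reflection argument shows that the component outside the span cannot help when the orientation of $\Sigma$ is unknown. Thus the learner may as well output a combination $\sum_i a_ix_i$ of the labeled and unlabeled inputs. We then show that, within this span, the interpolation constraint acts like a quadratic penalty that ties the coefficients of the labeled inputs to the noise. The coefficients of the unlabeled inputs stay free, and each can cancel the error along one leading eigenvector.

**Organization.** Section 2 gives the setting and the algorithm, and Section 3 states the results. Sections 4, 5 and 6 contain the proofs, and Section 7 is a discussion. Appendix A reviews further related work, and Appendix B collects the facts about Gaussian matrices that we use.

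## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{op}$ for the operator norm. The $j$th largest eigenvalue of a symmetric matrix $A$ is $\mu_j(A)$. The subscripts $\le k$ and $>k$ select entries of a vector or columns of a matrix. The letter $c$ denotes a large enough positive constant whose value may change from line to line.

### 2.2 Setting

Let $M=n+N$, and let the rows of $X\in\mathbb R^{M\times d}$ be the inputs. The subscript $L$ selects the first $n$ rows, which are labeled, and the subscript $U$ selects the other $N$. The Gram matrix is $K=XX^\top$.

**Assumptions.**

- **(A.1)** The rows of $X$ are independent draws from $\mathsf N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and $d>M$.
- **(A.2)** The labels are $y=X_L\theta^\star+\xi$, where $\xi\sim\mathsf N(0,\sigma^2I_n)$ is independent of $X$.

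The excess risk of $\theta$ is $\mathsf{Risk}(\theta)=(\theta-\theta^\star)^\top\Sigma(\theta-\theta^\star)$. An *interpolating algorithm* is a possibly randomized map from $(X,y)$ to a vector $\theta$ with $X_L\theta=y$.

The following definition expresses that the eigenvectors are unknown.

**Definition 2.1.** The problem $(\Sigma,\theta^\star)$ is presented in a *random orientation* if the data and the risk are those of $(O\Sigma O^\top,O\theta^\star)$, for a uniformly random orthogonal matrix $O$ that is hidden from the algorithm.

The algorithm may know $\Sigma$, $\theta^\star$ and $\sigma$. Only $O$ is hidden. A lower bound for a random orientation also holds for some fixed orientation.

Put $\lambda_i=0$ for $i>d$, and define
$$s_k=\sum_{i>k}\lambda_i,\qquad q_k=\sum_{i>k}\lambda_i^2,\qquad R_k=\frac{s_k^2}{q_k},$$
the last for $k<d$. The quantity $R_k$ is one of the effective ranks of [BLLT20]. Let $\theta^\star_i$ be the coordinates of $\theta^\star$ in an eigenbasis of $\Sigma$.

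**Definition 2.2.** The variance and bias terms for $m$ unlabeled examples are
$$\mathsf V(m)=\min\left\{\frac{n}{n+m},\ \min_{0\le u<n}\left(\frac{u}{n+m}+\frac{n}{R_{m+u}}\right)\right\}$$
and
$$\mathsf B(m)=\sum_{i=1}^d\lambda_i(\theta_i^\star)^2\min\left\{1,\frac{\rho(m)^2}{\lambda_i^2}\right\},\qquad\text{where}\quad\rho(m)=\min\left\{\sqrt{\frac{q_m}{m}},\ \frac{s_{n+m}}{n}\right\}.$$
Here $u$ is an integer and $\rho(0)=s_n/n$. We use $\mathsf V(m)$ only for $m\le N$.

### 2.3 The Deflated Interpolant

Our algorithm takes a *pilot* $f\in\mathbb R^M$, which is a vector of predictions for all $M$ inputs. Its error is
$$\mathsf{Err}(f)=\|f-X\theta^\star\|^2/M.$$
Any learning algorithm, linear or not, provides a pilot: split the data in half, train on each half, and predict on the other. The expectation of $\mathsf{Err}(f)$ is then an average of the expected excess risks of the two runs.

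**Definition 2.3.** Fix $\epsilon\in(0,1/2]$, and let
$$p=\lfloor\epsilon M/8\rfloor,\qquad \hat s=\mu_M(K),\qquad \hat h=\mu_{M-2p}(K)-\mu_M(K).$$
The *deflated interpolant* is $\hat\theta=X^\top\hat a$, where
$$\hat a\in\operatorname*{arg\,min}_{a\in\mathbb R^M}\left\{\|(K-\hat sI)a-f\|^2+\hat h^2\|a\|^2\ :\ (Ka)_L=y\right\}.$$

The prediction of $X^\top a$ at the $i$th input is $(Ka)_i$. About $\hat sa_i$ of this comes from the inner product of that input with itself, and has no counterpart at a test point. The objective removes this part before comparing with the pilot. The width $\hat h$ of the bottom of the spectrum measures how accurately it can be removed.

## 3 Main Results

We give the lower bound, then the upper bound, and then their consequences for specific spectra.

### 3.1 A Lower Bound for All Interpolators

**Theorem 3.1.** *There is an absolute constant $c$ such that the following holds under (A.1) and (A.2) when $n\ge c$. Let $\theta$ be the output of any interpolating algorithm on a problem presented in a random orientation.*

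*(a) With probability at least $1/c$, $\ \mathsf{Risk}(\theta)\ge\sigma^2\mathsf V(N)/c$.*

*(b) If $\mathsf V(N)\le1/c$, then with probability at least $1/c$,*
$$\mathsf{Risk}(\theta)\ge\frac1c\left(\mathsf B(12N)+\sigma^2\mathsf V(N)\right).$$

*(c) If $N=0$, then $\mathbb E[\mathsf{Risk}(\theta)]$ is at least the expected excess risk of the minimum $\ell_2$-norm interpolant.*

If the condition in part (b) fails, then part (a) already gives an excess risk of order $\sigma^2$, so overfitting is not benign. Unlike the bound $\sigma^2n/d$ for the ideal interpolator, these bounds need not vanish as $d\to\infty$.

### 3.2 A Matching Upper Bound

**Theorem 3.2.** *For each $\epsilon\in(0,1/2]$ there is a constant $c$, depending only on $\epsilon$, such that the following holds under (A.1) and (A.2). Let $\delta\in(0,1/2)$ and*
$$N'=\max\{0,\lfloor(1-\epsilon)N\rfloor-1\}.$$
*If $n\ge c\log(1/\delta)$ and $\mathsf V(N')\le1/c$, then with probability at least $1-\delta$, for every pilot $f$, the deflated interpolant satisfies*
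$$\mathsf{Risk}(\hat\theta)\le c\,\mathsf{Err}(f)+\frac c\delta\left(\mathsf B(N')+\sigma^2\mathsf V(N')\right).$$

The term $\mathsf{Err}(f)$ is the cost of learning with no obligation to interpolate. The two theorems identify $\mathsf B+\sigma^2\mathsf V$ as the price of that obligation.

For $N=0$, the variance term is the familiar trade-off $u/n+n/R_u$. With $N$ unlabeled examples, the same trade-off applies to the spectrum with its top $N$ eigenvalues removed. The bias term is that of ridge regression at level $\rho$. Without unlabeled data this level is $s_n/n$, and unlabeled data can lower it to $\sqrt{q_N/N}$.

### 3.3 Examples

The first corollary gives a guarantee for every spectrum, and shows that it is tight under polynomial decay.

**Corollary 3.3.** *Assume (A.1) and (A.2), $\delta\in(0,1/2)$ and $n\ge c\log(1/\delta)$, where $c$ is an absolute constant.*

*(a) If $N\ge cn$, then with probability at least $1-\delta$ the deflated interpolant with $\epsilon=1/2$ satisfies*
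$$\mathsf{Risk}(\hat\theta)\le c\,\mathsf{Err}(f)+\frac{c\,(\sigma^2n+\|\theta^\star\|^2\operatorname{Tr}\Sigma)}{\delta N}.$$

*(b) If $\lambda_i=i^{-\alpha}$ for $i\le d$, with $\alpha>1$, then in a random orientation every interpolating algorithm has excess risk at least $\sigma^2n/(c_\alpha(n+N))$ with probability at least $1/c$. Here $c_\alpha$ depends only on $\alpha$.*

So for polynomial decay, with $\sigma=1$ and $\|\theta^\star\|\le1$, the price of interpolation vanishes exactly when $N/n\to\infty$. To retain a rate $n^{-\beta}$ achieved by the pilot, order $n^{1+\beta}$ unlabeled examples are necessary and sufficient, however large $d$ is.

Much smaller unlabeled samples can matter when the spectrum has a gap.

**Corollary 3.4.** *Let $d=n^3$, $\sigma=1$, $\lambda_1=\dots=\lambda_k=1$ and $\lambda_{k+1}=\dots=\lambda_d=n/d$. Present the problem in a random orientation. For fixed $\eta\in(0,1)$ and large $n$, the following lower bounds hold with probability at least $1/c$, and the upper bounds with probability at least $0.99$.*

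*(a) Let $k=n$ and $\theta^\star=0$. If $N\le(1-\eta)n$, every interpolating algorithm has excess risk at least $\eta/c$. If $N=\lceil(1+\eta)n\rceil$, a deflated interpolant has excess risk $O(1/n^2)$.*

*(b) Let $k=1$, and let $\theta^\star$ be the leading unit eigenvector. If $N=0$, every interpolating algorithm has excess risk at least $1/c$. If $N=4$, a deflated interpolant, with a pilot computed from the data, has excess risk $O(1/n)$.*

## 4 Proof of Theorem 3.1

We begin with notation and estimates that are shared by the proofs of both theorems. "With high probability" means with probability at least $1-ce^{-n/c}$.

Work in an eigenbasis, so that $\Sigma$ is diagonal and $X=Z\Sigma^{1/2}$, where $Z$ has independent standard Gaussian entries. Let $z_i\in\mathbb R^M$ be the columns of $Z$. When an index exceeds $d$, we pad $Z$ with independent columns and $\Sigma$ with zeros. Put
$$v^\star=\Sigma^{1/2}\theta^\star,\qquad v(a)=\Sigma Z^\top a .$$
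Then $X\theta^\star=Zv^\star$, $\ Ka=Zv(a)$ and $\mathsf{Risk}(X^\top a)=\|v(a)-v^\star\|^2$. The matrix $K$ is almost surely invertible.

Define
$$E_k=\sum_{i>k}\lambda_iz_iz_i^\top-s_kI,\qquad\bar q_k=q_k+M\lambda_{k+1}^2 .$$
Splitting the coordinates at $k$ gives
$$(K-s_kI)a-Zv^\star=Z_{\le k}\,(v(a)-v^\star)_{\le k}+E_ka-Z_{>k}v^\star_{>k}.\tag{1}$$
For each fixed $k\le7M$, with high probability and for all $a$,
$$\begin{aligned}\|Z_{\le k}\|_{op}^2&\le cM,&\qquad\|Z_{>k}v^\star_{>k}\|^2&\le cM\|v^\star_{>k}\|^2,\\ \|E_k\|_{op}^2&\le cM\bar q_k,&\qquad\|v(a)_{>k}\|^2&\le c\bar q_k\|a\|^2 .\end{aligned}\tag{2}$$
The first line follows from Fact B.1. The second follows from Lemma B.3(a), with the weights $(\lambda_i)_{i>k}$ and $(\lambda_i^2)_{i>k}$ respectively. Finally, Cauchy–Schwarz gives $s_k-s_j\le\sqrt{jq_k}$ for $j\ge k$, so
$$R_k\ge4j\quad\text{implies}\quad s_j\ge s_k/2.\tag{3}$$

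Let
$$\mathsf{Opt}(v^\star,\xi)=\min\left\{\|v(a)-v^\star\|^2\ :\ (Ka)_L=Z_Lv^\star+\xi\right\}$$
be the least excess risk of an interpolator in the span of the $M$ inputs. Our first lemma shows that leaving this span does not help.

**Lemma 4.1.** *Generate the problem in a random orientation by drawing $(X,y)$ from $(\Sigma,\theta^\star)$ and showing $(XO^\top,y)$ to an interpolating algorithm. Given $(X,y)$, its excess risk is at least $\mathsf{Opt}(v^\star,\xi)$ in expectation, and also with probability at least $1/2$.*

**Proof.** Fix $(X,y)$ and the internal randomness of the algorithm. Let $\theta_O$ be $O^\top$ times its output. Then $X_L\theta_O=y$, and the excess risk of the output is $\mathsf{Risk}(\theta_O)$, computed in the unrotated problem.

Let $P$ be the projection onto the row span of $X$, and let $J=2P-I$. The matrix $OJ$ is also uniformly distributed. Since $XJ=X$, the algorithm receives the same data under $O$ and $OJ$, so $\theta_{OJ}=J\theta_O$. The midpoint of $\theta_O$ and $\theta_{OJ}$ is $P\theta_O$, which interpolates and lies in the span. By convexity,
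$$\tfrac12\left(\mathsf{Risk}(\theta_O)+\mathsf{Risk}(\theta_{OJ})\right)\ge\mathsf{Risk}(P\theta_O)\ge\mathsf{Opt}(v^\star,\xi).$$
The two risks on the left have the same distribution, which gives both claims. ∎

The next lemma says that, for an accurate element of the span, the errors on the sample are close to a fixed multiple of the coefficients.

**Lemma 4.2.** *For each fixed $v^\star$, with high probability, every $a\in\mathbb R^M$ satisfies*
$$\|(K-s_{7M}I)a-Zv^\star\|^2\le cM\left(\|v(a)-v^\star\|^2+\|v^\star_{>7M}\|^2\right).$$

**Proof.** By (1), (2) and the inequality $\bar q_{7M}\le q_{6M}$, it is enough to show that $q_{6M}\|a\|^2\le c\|v(a)-v^\star\|^2$. Let $Q$ be the projection onto the orthogonal complement of $v^\star$. Then
$$\|v(a)-v^\star\|^2\ge\|Qv(a)\|^2=a^\top Z\,\Sigma Q\Sigma\,Z^\top a .$$
By interlacing, $\mu_i(\Sigma Q\Sigma)\ge\lambda_{i+1}^2$. Rotation invariance of $Z$ and Lemma B.3(b) now show that the right side is at least $q_{2M+1}\|a\|^2/c\ge q_{6M}\|a\|^2/c$. ∎

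We use this to bound the cost of fitting the noise.

**Lemma 4.3.** *With probability at least $1/c$, $\ \mathsf{Opt}(0,\xi)\ge\sigma^2\mathsf V(N)/c$.*

**Proof.** Write $s=s_{7M}$, and suppose that $(Ka)_L=\xi$. Lemma 4.2 with $v^\star=0$ gives
$$\|\xi-sa_L\|^2\le cM\|v(a)\|^2.\tag{4}$$
If $s=0$, we are done, since $\|\xi\|^2\ge\sigma^2n/2$ with high probability and $\mathsf V(N)\le n/M$. So assume $s>0$.

Let $Q$ be the projection onto the orthogonal complement of the range of $\Sigma Z_U^\top$. Then
$$\|v(a)\|^2\ge\|Qv(a)\|^2=a_L^\top Z_L\,\Sigma Q\Sigma\,Z_L^\top a_L .$$
The matrix $\Sigma Q\Sigma$ is independent of $Z_L$, and its $i$th eigenvalue is at least $\lambda_{N+i}^2$. Diagonalizing it gives
$$Z_L\Sigma Q\Sigma Z_L^\top\succeq\sum_i\lambda_{N+i}^2\,g_ig_i^\top$$
for independent standard Gaussian vectors $g_i\in\mathbb R^n$. Define
$$t_i=\min\left\{1,\frac{nM\lambda_{N+i}^2}{s^2}\right\},\qquad t=\sum_it_i,\qquad A=\frac1n\sum_it_ig_ig_i^\top .$$
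Then $M\|v(a)\|^2\ge(sa_L)^\top A(sa_L)$. Adding (4),
$$cM\|v(a)\|^2\ge\min_{b\in\mathbb R^n}\left\{\|\xi-b\|^2+b^\top Ab\right\}=\xi^\top A(I+A)^{-1}\xi .\tag{5}$$

The trace of $A$ has mean $t$ and variance at most $2t^2/n$. Since $t_i\le1$, we also have $\mathbb E\operatorname{Tr}(A^2)\le3t+t^2/n$. By Cauchy–Schwarz, followed by the inequalities of Chebyshev and Markov, with probability at least $1/2$,
$$\operatorname{Tr}\left(A(I+A)^{-1}\right)\ge\frac{(\operatorname{Tr}A)^2}{\operatorname{Tr}(A+A^2)}\ge\frac{\min\{t,n\}}{c}.$$
Given $A$, the quadratic form in (5) has second moment at most three times its squared mean. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12$. Hence $\mathsf{Opt}(0,\xi)\ge\sigma^2\min\{t,n\}/(cM)$ with probability at least $1/c$.

It remains to check that $\min\{t,n\}/M\ge\mathsf V(N)$. This is clear if $t\ge n$. Otherwise the number $u$ of indices with $t_i=1$ is less than $n$. Since $s\le s_{N+u}$,
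$$\frac tM=\frac uM+\frac{n\,q_{N+u}}{s^2}\ge\frac uM+\frac n{R_{N+u}}\ge\mathsf V(N).\qquad∎$$

For the bias, we need a lower bound on the distance from a vector to a random subspace.

**Lemma 4.4.** *Let $D$ be diagonal with entries $D_1\ge\dots\ge D_d>0$, let $G$ be an $m\times d$ standard Gaussian matrix with $m\ge1$, and let $0<r^2\le\frac1m\sum_{i>6m}D_i^2$. For each $w\in\mathbb R^d$, with probability at least $1/4$,*
$$\operatorname{dist}\left(w,\operatorname{range}(DG^\top)\right)^2\ge\frac1{26}\sum_iw_i^2\min\{1,r^2/D_i^2\}.$$

**Proof.** Let $I$ be the set of odd indices or the set of even indices, whichever contributes more to the sum on the right. Call its contribution $\beta$, and assume that $\beta>0$. Let $e'$ have entries $w_i\min\{1,r^2/D_i^2\}$ on $I$ and zeros elsewhere. Then
$$\langle e',w\rangle=\beta,\qquad\|e'\|^2\le\beta,\qquad\|De'\|^2\le r^2\beta .$$

Let $A=\sum_{i\notin I}D_i^2g_ig_i^\top$, where the $g_i$ are the columns of $G$. Grouping the indices outside $I$ into consecutive blocks of size $3m$ gives
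$$A\succeq\sum_{1\le b\le d/(6m)}D_{6mb}^2\,W_b,$$
where each $W_b$ is an $m\times m$ Wishart matrix with $3m$ degrees of freedom. The weights sum to at least $r^2/6$, and $\mathbb E\operatorname{Tr}(W_b^{-1})\le1$ by Fact B.2. The trace of the inverse is convex, so $\mathbb E\operatorname{Tr}(A^{-1})\le6/r^2$.

Let $e''$ be the shortest vector supported outside $I$ with $GDe''=-GDe'$. The vector $GDe'$ is independent of the columns outside $I$ and has law $\mathsf N(0,\|De'\|^2I_m)$. So $e''$ is symmetrically distributed, and
$$\mathbb E\|e''\|^2=\|De'\|^2\,\mathbb E\operatorname{Tr}(A^{-1})\le6\beta .$$
With probability at least $1/4$, both $\|e''\|^2\le12\beta$ and $\langle e'',w\rangle\ge0$. The vector $e=e'+e''$ is orthogonal to the range of $DG^\top$, so the squared distance is then at least $\langle e,w\rangle^2/\|e\|^2\ge\beta/13$. ∎

**Lemma 4.5.** *If $\mathsf V(N)\le1/c$, then with probability at least $1/c$, $\ \mathsf{Opt}(v^\star,0)\ge\mathsf B(12N)/c$.*

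**Proof.** Write $\rho=\rho(12N)$, and assume that $\rho>0$. The value $\mathsf{Opt}(v^\star,0)$ is at least the squared distance from $v^\star$ to the range of $\Sigma Z^\top$. By Lemma 4.4 with $m=M$ and $r^2=q_{6M}/M$, with probability at least $1/4$,
$$\mathsf{Opt}(v^\star,0)\ge\frac1{26}\sum_{i\le d}(v_i^\star)^2\min\{1,r^2/\lambda_i^2\}\ge\frac1{26}\|v^\star_{>7M}\|^2 .\tag{6}$$
The last step uses $r\ge\lambda_{7M+1}$, and the whole display is trivial if $r=0$. If $N\ge n$, then $M\le2N$, so $r\ge\rho$ and the first inequality in (6) proves the lemma.

Now let $N<n$. The hypothesis provides an index $k<M$ with $R_k\ge28M$. By (3),
$$s_{7M}\ge s_k/2\ge s_M/2\ge n\rho/2.$$
Let $a$ attain $\mathsf{Opt}(v^\star,0)$. The labeled part of $(K-s_{7M}I)a-Zv^\star$ is $-s_{7M}a_L$. Since $M<2n$, Lemma 4.2 gives
$$n\rho^2\|a_L\|^2\le c\left(\mathsf{Opt}(v^\star,0)+\|v^\star_{>7M}\|^2\right).\tag{7}$$

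Put $F=(I+\Sigma^2/\rho^2)^{-1/2}$ and $D=F\Sigma$. The diagonal entries of $D$ are nonincreasing, and
$$\tfrac12\min\{\lambda_i,\rho\}^2\le D_i^2\le\rho^2,\qquad\|Fv^\star\|^2\ge\tfrac12\mathsf B(12N).$$
Let $\Delta$ be the distance from $Fv^\star$ to the range of $DZ_U^\top$. If $N=0$, then $\Delta=\|Fv^\star\|$.

If $N\ge1$, we claim that $\sum_{i>6N}D_i^2\ge N\rho^2$. When $\lambda_{12N}\ge\rho$, the sum has $6N$ terms that are each at least $\rho^2/2$. Otherwise it is at least $q_{12N}/2\ge6N\rho^2$. So Lemma 4.4 applies with $m=N$ and $r=\rho$. For every $N\ge0$, then, $\Delta^2\ge\mathsf B(12N)/52$ with probability at least $1/4$.

Choose a unit vector $e$, depending only on $Z_U$, that is orthogonal to the range of $DZ_U^\top$ and has $\langle e,Fv^\star\rangle=\Delta$. With high probability $\|Z_LDe\|\le c\sqrt n\rho$, and then
$$\Delta=\langle Fe,v^\star-v(a)\rangle+\langle Z_LDe,a_L\rangle\le\|v(a)-v^\star\|+c\sqrt n\,\rho\|a_L\| .$$
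Together with (7), this shows that, for an absolute constant $c_0$ and with probability at least $1/5$,
$$\mathsf{Opt}(v^\star,0)+\|v^\star_{>7M}\|^2\ge\mathsf B(12N)/c_0 .$$
If $\|v^\star_{>7M}\|^2\le\mathsf B(12N)/(2c_0)$, this proves the lemma. Otherwise (6) does. ∎

**Proof of Theorem 3.1.** Given $Z$, the function $\mathsf{Opt}$ is a positive semidefinite quadratic form in the pair $(v^\star,\xi)$. The parallelogram law gives
$$\mathsf{Opt}(v^\star,\xi)+\mathsf{Opt}(v^\star,-\xi)=2\,\mathsf{Opt}(v^\star,0)+2\,\mathsf{Opt}(0,\xi).$$
Condition on $Z$ and on $\xi$ up to its sign. With probability at least $1/2$,
$$\mathsf{Opt}(v^\star,\xi)\ge\mathsf{Opt}(v^\star,0)+\mathsf{Opt}(0,\xi).$$
Part (a) now follows from Lemmas 4.1 and 4.3. For part (b), use Lemma 4.5 in place of Lemma 4.3 when $\mathsf B(12N)$ is the larger of the two terms.

When $N=0$, the only interpolator in the span is the minimum $\ell_2$-norm interpolant [CL23, Lemma 4.1]. Its excess risk does not depend on $O$, so part (c) follows from Lemma 4.1. ∎

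## 5 Proof of Theorem 3.2

In this section, constants may depend on $\epsilon$. We first show that the objective in Definition 2.3 tracks the risk. We then exhibit an interpolator for which this objective is small.

Let
$$k_0=M-2p-1,\qquad k_1=M-p-1,\qquad s=s_{k_0},\qquad\bar q=\bar q_{k_0}.$$
Since $n$ is large, $p\ge M/c$ and $k_0-p\ge(1-\epsilon/2)M$. For $j\le k_0-p$ we have $p\lambda_{k_0+1}^2\le q_j$, and so
$$\bar q\le cq_j\qquad\text{for all }j\le(1-\epsilon/2)M.\tag{8}$$
With high probability, for both $k\in\{k_0,k_1\}$, the bounds (2) hold and, by Fact B.1,
$$\|Z_{\le k}w\|^2\ge M\|w\|^2/c\qquad\text{for all }w\in\mathbb R^k.\tag{9}$$

The first lemma controls the two parameters that the algorithm reads from $K$. Its lower bound on $\hat h$ adapts a resolvent argument used to bound the density of eigenvalues of Wigner matrices [ESY09].

**Lemma 5.1.** *With high probability, $(\hat s-s_k)^2\le cM\bar q_k$ for $k\in\{k_0,k_1\}$, and*
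$$M\bar q_{k_1}/c\le\hat h^2\le cM\bar q .$$

**Proof.** The matrix $K-s_kI-E_k$ is positive semidefinite with rank at most $k$. By Weyl's inequality, $|\mu_i(K)-s_k|\le\|E_k\|_{op}$ for all $i>k$. With (2), this gives the bounds on $\hat s$ and the upper bound on $\hat h$.

For the lower bound, delete the $i$th input $x_i$ to obtain $X_{-i}$. Let $K_{-i}=X_{-i}X_{-i}^\top$ and $b_i=X_{-i}x_i$. Let $\Pi_i$ be the projection onto the eigenvectors of the $2p$ smallest eigenvalues of $K_{-i}$. By interlacing, these eigenvalues lie in $[\hat s,\hat s+\hat h]$.

Given $X_{-i}$, the vector $\Pi_ib_i$ is a centered Gaussian with covariance $\Pi_iX_{-i}\Sigma X_{-i}^\top\Pi_i$. By interlacing again, the $p$th largest eigenvalue of this covariance is at least $\mu_{k_1}(X_{-i}\Sigma X_{-i}^\top)$. Lemma B.3(c), with weights $\lambda_j^2$, bounds the latter below by $\bar q_{k_1}/c$. A $\chi^2_p$ tail bound then gives
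$$\|\Pi_ib_i\|^2\ge M\bar q_{k_1}/c .$$
This fails with probability at most $ce^{-M/c}$, so with high probability it holds for all $i\le M$.

Take any $t>\hat h$, and let $\zeta=\hat s+\sqrt{-1}\,t$. The imaginary part of $1/(\mu-\zeta)$ is positive for all real $\mu$, and is at least $1/(2t)$ for $\mu\in[\hat s,\hat s+\hat h]$. The Schur complement formula gives
$$\left|\left[(K-\zeta I)^{-1}\right]_{ii}\right|=\frac1{\left|K_{ii}-\zeta-b_i^\top(K_{-i}-\zeta I)^{-1}b_i\right|}\le\frac{2t}{\|\Pi_ib_i\|^2},$$
where we bounded the denominator below using its imaginary part. Since $K$ has at least $2p$ eigenvalues in $[\hat s,\hat s+\hat h]$,
$$\frac pt\le\operatorname{Im}\operatorname{Tr}(K-\zeta I)^{-1}\le\frac{ct}{\bar q_{k_1}} .$$
Letting $t$ decrease to $\hat h$ finishes the proof. ∎

Define a penalized version of the risk by
$$\mathcal J(a)=\|v(a)-v^\star\|^2+\bar q\|a\|^2+\|v^\star_{>k_0}\|^2 .$$

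**Lemma 5.2.** *With high probability, for every $f$ and every $a$ with $(Ka)_L=y$,*
$$\mathsf{Risk}(\hat\theta)\le c\left(\mathsf{Err}(f)+\mathcal J(a)\right).$$

**Proof.** Let
$$\mathcal F(a)=\frac1M\left(\|(K-\hat sI)a-Zv^\star\|^2+\hat h^2\|a\|^2\right).$$
Identity (1) at $k_0$, together with (2) and Lemma 5.1, gives $\mathcal F(a)\le c\mathcal J(a)$ for all $a$.

In the other direction, Lemma 5.1 gives $\bar q_{k_1}\|a\|^2\le c\mathcal F(a)$. Identity (1) at $k_1$, together with (2), (9) and Lemma 5.1, gives
$$\|(v(a)-v^\star)_{\le k_1}\|^2\le c\left(\mathcal F(a)+\bar q_{k_1}\|a\|^2+\|v^\star_{>k_1}\|^2\right).$$
By (2), the remaining coordinates satisfy
$$\|(v(a)-v^\star)_{>k_1}\|^2\le c\bar q_{k_1}\|a\|^2+2\|v^\star_{>k_1}\|^2 .$$
Hence $\mathsf{Risk}(X^\top a)\le c(\mathcal F(a)+\|v^\star_{>k_0}\|^2)$ for all $a$.

The objective of the algorithm is $M\mathcal F$ with $Zv^\star$ replaced by $f$. So the optimality of $\hat a$ implies that $\mathcal F(\hat a)\le4\mathcal F(a)+6\,\mathsf{Err}(f)$ for every feasible $a$. Chaining these bounds proves the lemma. ∎

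It remains to find a feasible $a$ with small $\mathcal J(a)$. We first record what a small variance term says about the spectrum.

**Lemma 5.3.** *Suppose that $\mathsf V(N')<n/(4M)$, which is the case whenever $N<3n$. Then there is an index $k=N'+u$ such that*
$$\mathsf V(N')=\frac u{n+N'}+\frac n{R_k},\qquad k\le(1-\epsilon)M,\qquad s\ge s_M\ge s_k/2 .$$

**Proof.** If $N<3n$, then $n/(4M)>1/16\ge\mathsf V(N')$ by the hypothesis of the theorem.

Since $n/(n+N')\ge n/M$, the minimum that defines $\mathsf V(N')$ is attained at some $u$. This $u$ satisfies $u<n/4$ and $R_k>4M$. The first inequality gives $k\le(1-\epsilon)N+n/4\le(1-\epsilon)M$. The second gives $s_M\ge s_k/2$ by (3). ∎

The next lemma lets us turn an approximate interpolator into an exact one.

**Lemma 5.4.** *With high probability, for every $r\in\mathbb R^n$ there is an $a$ with $(Ka)_L=r$ and*
$$\|v(a)\|^2+\bar q\|a\|^2\le c\|r\|^2/M .$$

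**Proof.** By (2), we can fix a constant $c_1\ge1$ with $\|E_{k_0}\|_{op}^2\le c_1M\bar q/4$.

*Case 1: $s^2\ge c_1M\bar q$.* Then $\|E_{k_0}\|_{op}\le s/2$, so $K\succeq sI/2$. Take $a=K^{-1}(r,0)$. It satisfies $\|a\|\le2\|r\|/s$, and hence $\bar q\|a\|^2\le4\|r\|^2/M$. Also,
$$\|Z_{\le k_0}v(a)_{\le k_0}\|=\|Ka-(sI+E_{k_0})a\|\le4\|r\| .$$
Now (9) bounds the first $k_0$ coordinates of $v(a)$, and (2) bounds the rest.

*Case 2: $s^2<c_1M\bar q$.* In this case $N\ge3n$. Indeed, if $N<3n$, then Lemma 5.3 and (8) would give
$$\frac{s^2}{\bar q}\ge\frac{R_k}{c}\ge\frac{n}{c\,\mathsf V(N')}\ge c_1M,$$
once the constant in the hypothesis on $\mathsf V(N')$ is large enough. Moreover,
$$\bar q\le\lambda_{k_0+1}s+M\lambda_{k_0+1}^2\le\lambda_{k_0+1}\sqrt{c_1M\bar q}+M\lambda_{k_0+1}^2,$$
which implies that $\bar q\le cM\lambda_{k_0+1}^2$.

Let $j=\lfloor M/2\rfloor$, so that $2n\le j\le2N/3$ and $j\le k_0$. By Lemma B.3(c),
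$$\mu_j(Z_U\Sigma^2Z_U^\top)\ge M\lambda_j^2/c\ge\bar q/c.$$
So there is a $j$-dimensional space of vectors $a$, supported on $U$ and determined by $Z_U$, on which $\bar q\|a\|^2\le c\|v(a)\|^2$. Its image under $v(\cdot)$ is a $j$-dimensional space that is independent of $Z_L$. In an orthonormal basis of this image, $Z_L$ is an $n\times j$ standard Gaussian matrix. By Fact B.1, the image contains a vector $v(a)$ with $Z_Lv(a)=r$ and $\|v(a)\|^2\le c\|r\|^2/M$. ∎

We construct the approximate interpolator in two pieces. The first stores the noise in the labeled coefficients, and uses the unlabeled coefficients to cancel its effect on the leading directions.

**Lemma 5.5.** *There is a random vector $a'$ with*
$$\mathbb E\left[\|v(a')\|^2+\bar q\|a'\|^2+\|\xi-sa'_L\|^2/M\right]\le c\,\sigma^2\mathsf V(N').$$

**Proof.** If $\mathsf V(N')\ge n/(4M)$, take $a'=0$. Otherwise let $k=N'+u$ be given by Lemma 5.3.

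Let $G_L$ and $G_U$ consist of the first $N'$ columns of $Z_L$ and $Z_U$. Define $T:\mathbb R^n\to\mathbb R^M$ by
$$Tb=\left(b,\ -G_U(G_U^\top G_U)^{-1}G_L^\top b\right),$$
with $Tb=(b,0)$ if $N'=0$. The first $N'$ coordinates of $Z^\top Tb$ vanish. If $N'\ge1$, then $N-N'-1\ge\epsilon N$, and Fact B.2 gives
$$\mathbb E\|T\|^2=n+\frac{nN'}{N-N'-1}\le cn .$$
If $N'=0$, then $\|T\|^2=n$.

Let $\Pi$ be the orthogonal projection onto the set of $b$ for which coordinates $N'+1,\dots,k$ of $Z^\top Tb$ also vanish. This subspace has codimension at most $u$. Put $a'=T\Pi\xi/s$. Then
$$\mathbb E\|\xi-sa'_L\|^2\le\sigma^2u,\qquad\mathbb E\|a'\|^2\le c\sigma^2n/s^2 .$$
We have $v(a')_{\le k}=0$, and $a'$ is independent of $Z_{>k}$. Therefore $\mathbb E\|v(a')\|^2=q_k\,\mathbb E\|a'\|^2$. By (8) and $s\ge s_k/2$, the total is at most $\sigma^2(u/M+cn/R_k)\le c\sigma^2\mathsf V(N')$. ∎

The second piece approximates the target while keeping the labeled coefficients small.

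**Lemma 5.6.** *There is a random vector $a''$ with*
$$\mathbb E\left[\mathcal J(a'')+s^2\|a''_L\|^2/M\right]\le c\,\mathsf B(N').$$

**Proof.** Write $\rho=\rho(N')$ and $C=8/\epsilon$. Let $j$ be the number of eigenvalues larger than $C\rho$, and let $\beta=\sum_{i\le j}(v_i^\star)^2/\lambda_i^2$. By the definition of $\mathsf B$,
$$\rho^2\beta+\|v^\star_{>j}\|^2\le C^2\,\mathsf B(N').\tag{10}$$
Given a set of $m\ge j+2$ rows, let $a''$ be the shortest vector supported on those rows with $v(a'')_{\le j}=v^\star_{\le j}$. It is independent of $Z_{>j}$. This and Fact B.2 give
$$\mathbb E\|a''\|^2=\frac\beta{m-j-1},\qquad\mathbb E\|v(a'')-v^\star\|^2=\frac{q_j\beta}{m-j-1}+\|v^\star_{>j}\|^2 .$$
So if $j\le(1-\epsilon/2)M$, then (8) gives
$$\mathbb E\,\mathcal J(a'')\le\frac{cq_j\beta}{m-j-1}+2\|v^\star_{>j}\|^2 .\tag{11}$$
We choose the rows according to which term attains the minimum in $\rho$.

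*Case 1: $N'\ge1$ and $\rho^2=q_{N'}/N'$.* Use the $m=N$ unlabeled rows, so that $a''_L=0$. We have
$$j\le N'+\frac{q_{N'}}{(C\rho)^2}\le N'+\frac{\epsilon N}2 .$$
Hence $j\le(1-\epsilon/2)M$ and $m-j-1\ge\epsilon N/2>0$. Also $q_j\le N'(C\rho)^2+q_{N'}\le cN\rho^2$. The claim follows from (10) and (11).

*Case 2: $\rho=s_{n+N'}/n$.* There is an index $k\le(1-3\epsilon/4)M$ with $s_k\le2n\rho$. If $N\ge3n$, take $k=n+N'$. Otherwise take the index from Lemma 5.3, for which $s_k\le2s_M\le2s_{n+N'}$. It follows that
$$j\le k+\frac{s_k}{C\rho}\le(1-\epsilon/2)M,\qquad q_j\le k(C\rho)^2+C\rho s_k\le cM\rho^2,\qquad\frac{s^2}M\le\frac{s_k^2}M\le4M\rho^2 .$$
Use all $m=M$ rows, so that $m-j-1\ge M/c$. Then $\mathbb E[s^2\|a''_L\|^2/M]\le c\rho^2\beta$, and the claim again follows from (10) and (11). ∎

**Proof of Theorem 3.2.** Let $a=a'+a''$. Its residual is
$$r=y-(Ka)_L=\xi-sa_L-\left((K-sI)a-Zv^\star\right)_L .$$
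By (1) and (2) at $k_0$,
$$\|r\|^2\le2\|\xi-sa_L\|^2+cM\mathcal J(a).$$
Add to $a$ the vector that Lemma 5.4 provides for $r$. The sum is feasible, so Lemma 5.2 gives, with high probability and for all $f$,
$$\mathsf{Risk}(\hat\theta)\le c\left(\mathsf{Err}(f)+\mathcal J(a)+\|\xi-sa_L\|^2/M\right).$$
The quantity $\mathcal J(a)+\|\xi-sa_L\|^2/M$ is at most twice the sum of the random variables in Lemmas 5.5 and 5.6. By Markov's inequality, with probability at least $1-\delta/2$ it is at most $c(\mathsf B(N')+\sigma^2\mathsf V(N'))/\delta$. Since $n\ge c\log(1/\delta)$, the high-probability events fail with total probability at most $\delta/2$. ∎

## 6 Proofs of the Corollaries

**Proof of Corollary 3.3.** In part (a) we have $N'\ge N/3$, so $\mathsf V(N')\le3n/N$. Since $\lambda\min\{1,\rho^2/\lambda^2\}\le\rho$ and $q_m\le\lambda_{m+1}s_m\le(\operatorname{Tr}\Sigma)^2/m$,
$$\mathsf B(N')\le\|\theta^\star\|^2\rho(N')\le3\|\theta^\star\|^2\operatorname{Tr}(\Sigma)/N .$$
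Now apply Theorem 3.2.

For part (b), we claim that $R_k\le c_\alpha(k+1)$. If $d\le2k+2$, this follows from $R_k\le d-k$. Otherwise it follows from $s_k\le c_\alpha(k+1)^{1-\alpha}$ and $q_k\ge(k+1)(2k+2)^{-2\alpha}$. Hence $\mathsf V(N)\ge n/(c_\alpha M)$, and Theorem 3.1(a) applies. ∎

**Proof of Corollary 3.4.** For part (a), first let $N\le(1-\eta)n$. If $u\ge\eta n/2$, then $u/M\ge\eta/4$. Otherwise $q_{N+u}\ge\eta n/2$ and $s_{N+u}\le2n$, so $n/R_{N+u}\ge\eta/8$. Thus $\mathsf V(N)\ge\eta/8$, and Theorem 3.1(a) applies.

For $N=\lceil(1+\eta)n\rceil$, use Theorem 3.2 with $\epsilon=\eta/4$ and $f=0$. Then $N'\ge n$, so $\mathsf V(N')\le n/(d-N')$. The other two terms in the bound are zero.

For part (b), we have $\mathsf V(0)\le1/n+n/(d-1)$ and $\rho(0)=1-n/d$. So $\mathsf B(0)\ge1/4$, and Theorem 3.1(b) gives the lower bound.

For $N=4$, take $\epsilon=1/2$, so that $N'=1$. Then $\mathsf V(1)\le n/(d-1)$ and $\mathsf B(1)\le q_1\le1/n$. Let $e$ be a leading unit eigenvector of $K$, and take the pilot $f=\langle e_L,y\rangle\,e/\|e_L\|^2$. Here $X\theta^\star=z_1$ and $K=z_1z_1^\top+s_1I+E_1$, with $\|E_1\|_{op}\le c$ by (2). By the Davis–Kahan theorem, with high probability and for a suitable sign of $e$,
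$$\big\|z_1-\|z_1\|e\big\|\le c/\sqrt n\qquad\text{and}\qquad\|e_L\|\ge1/2 .$$
It follows that $\|f-z_1\|\le c/\sqrt n+2|\langle e_L,\xi\rangle|/\|e_L\|$. The last ratio is the absolute value of a standard Gaussian. So $\mathsf{Err}(f)=O(1/n)$ with probability at least $0.995$, and Theorem 3.2 with $\delta=0.005$ gives the upper bound. ∎

## 7 Discussion

We have characterized the price of interpolation in Gaussian linear regression when the eigenvectors of the covariance are unknown. The known conditions for benign overfitting of the minimum $\ell_2$-norm interpolant bind every algorithm that sees only the labeled sample. Unlabeled data relaxes them long before it suffices to estimate $\Sigma$.

The deflated interpolant lies in the span of the inputs. It is therefore the minimum $\ell_2$-norm interpolant of all $M$ examples once the unlabeled ones are given the labels $(K\hat a)_U$. In this sense, choosing those labels well is all that an optimal interpolator has to do.

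Our bounds leave some slack in $N$. Corollary 3.4(a) shows that the risk can fall abruptly as $N$ passes a gap in the spectrum, and we have not determined its behavior inside that window. We made no attempt to optimize the factor $12$ in the bias term.

Lemma 4.1 holds for any distribution of the data, but the remaining arguments use Gaussianity. It would be useful to extend them to sub-Gaussian inputs and to kernel features in fixed dimension. Finally, the lower bound does not apply to a learner with prior information about the orientation, such as sparsity of $\Sigma^{-1}$ in a known basis. How such information trades off against unlabeled data is open.

## A Additional Related Work

### A.1 Specific Interpolators

The minimum $\ell_2$-norm interpolant was analyzed in [BLLT20, HMRT22, TB23], and its risk under polynomial and faster decay was studied in [MSA+22]. Interpolators that minimize other norms were treated by Koehler et al. [KZSS21] and by Barzilai and Shamir [BS26]. Chatterji and Long [CL23] bounded the risk of interpolating deep linear networks. Theorem 3.1 applies to each of these procedures when the problem is presented in a random orientation.

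### A.2 Optimal Interpolation

Besides [MVSS20, ABG+21, OR21], Wu and Xu [WX20] optimized a weighted $\ell_2$ penalty given the covariance, and Yuval and Rosset [YR23] studied interpolators that draw on a large unlabeled sample. Oravkin and Rebeschini [OR21] also exhibited a covariance for which a fully empirical interpolator is far better than the minimum $\ell_2$-norm interpolant. Their estimator exploits structure in the coordinate basis, so this is consistent with Theorem 3.1(c).

### A.3 Techniques

Lower bounds through rotation invariance, and through confinement to the span of the inputs, go back in learning theory to [Ng04, WV05]. The approximation of the tail of the Gram matrix by a multiple of the identity is central to [BLLT20]. Subtracting this multiple is the idea behind ridge regression with a negative penalty [KLS20, TB23]. That estimator does not interpolate, whereas Definition 2.3 makes the subtraction in the objective and keeps the constraint exact. Inferring population variances from the local density of sample eigenvalues also underlies nonlinear shrinkage [LP11].

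## B Gaussian Matrices

Let $G$ be an $m\times j$ matrix with independent standard Gaussian entries.

**Fact B.1** ([Ver10, Corollary 5.35]). *With probability at least $1-2e^{-t^2/2}$, we have $\|G\|_{op}\le\sqrt m+\sqrt j+t$ and, if $j\le m$, the smallest singular value of $G$ is at least $\sqrt m-\sqrt j-t$.*

**Fact B.2** (Inverse Wishart mean [Mui82]). *If $m\ge j+2$, then $\mathbb E[(G^\top G)^{-1}]=I/(m-j-1)$.*

Part (a) of the next lemma is standard; see [BLLT20]. We include its short proof.

**Lemma B.3.** *Let $\nu_1\ge\nu_2\ge\dots\ge0$ have finitely many nonzero terms, let $g_i\sim\mathsf N(0,I_m)$ be independent, and let $A=\sum_i\nu_ig_ig_i^\top$. Each of the following holds with probability at least $1-ce^{-m/c}$.*

*(a) $\ \|A-(\sum_i\nu_i)I\|_{op}\le c\big(\sqrt{m\sum_i\nu_i^2}+m\nu_1\big)$.*

*(b) $\ \mu_m(A)\ge\frac1c\sum_{i>2m}\nu_i$.*

*(c) For fixed $1\le j\le(1-\eta)m$, and with $c$ depending on $\eta>0$, $\ \mu_j(A)\ge\frac1c\big(m\nu_j+\sum_{i>j}\nu_i\big)$.*

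**Proof.** For a unit vector $w$, the inequality of [LM00, Lemma 1] gives
$$\Big|w^\top Aw-\sum_i\nu_i\Big|\le2\sqrt{t\sum_i\nu_i^2}+2t\nu_1$$
with probability at least $1-2e^{-t}$. Take $t=4m$ and a union bound over a $1/4$-net of the sphere with at most $9^m$ points. The operator norm is at most twice the maximum over the net. This proves (a).

For (b), let $\tau=\sum_{i>2m}\nu_i$. Fact B.1, applied to the first $2m$ vectors, gives $\mu_m(A)\ge m\nu_{2m}/c$. Part (a), applied to the remaining vectors, gives
$$\mu_m(A)\ge\tau-c\left(\sqrt{m\nu_{2m}\tau}+m\nu_{2m}\right)\ge\tau/2-cm\nu_{2m}.$$
Together these imply that $\tau\le c\mu_m(A)$.

For (c), Fact B.1 applied to the first $j$ vectors gives $\mu_j(A)\ge m\nu_j/c$. Combine this with (b) and the inequality $\sum_{i>j}\nu_i\le2m\nu_j+\tau$. ∎
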